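# Sharp Degree Bounds for Certificates in Quadratic Modules Generated by an Odd Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing a generator by an odd power preserves its non-negative set but raises the degrees of certificates. Shang, Castellanos Joo, Mou and Kapur test their certificate algorithm on the simplest instance, $1+\epsilon+x\in\operatorname{QM}((1-x^2)^k)$. We determine the least degree for this family, and for its analogue on the unit ball of $\mathbb R^n$, up to an additive error of $7/\sqrt\epsilon$, for all odd $k\ge3$ and all $\epsilon>0$. The degree equals $2k$ for every $k$ exactly when $\epsilon\ge\sqrt2-1$. As $k\to\infty$ and $\epsilon\to0$ at any relative speed, it is asymptotic to $\sqrt2\lambda k/\sqrt\epsilon$, where $\lambda=0.6627\ldots$ is the Laplace limit.

We then consider any generator $g$ that is positive somewhere and has a compact non-negative set, and any $f$ that is strictly positive on that set. We prove that the least degree of a certificate of $f$ in $\operatorname{QM}(g^k)$, divided by $k$, converges, and we identify the limit. This requires that $\{f\le0\}$ be non-empty and equal to the closure of $\{f<0\}$. It also requires that $\{f\ge0\}$ be bounded or that $g$ stay away from zero at infinity.

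## 1. Introduction

For $g\in\mathbb R[X]=\mathbb R[x_1,\dots,x_n]$, the monogenic *quadratic module* $\operatorname{QM}(g)$ consists of the polynomials $\sigma_0+\sigma_1g$ with $\sigma_0,\sigma_1$ sums of squares. Such a representation is a *certificate*. If $\operatorname S(g)=\{g\ge0\}$ is compact, every polynomial strictly positive on it has a certificate. Shang et al. (2025) compute these certificates without adding an Archimedean polynomial $N-\|X\|^2$ to the generators, and they leave degree estimates as future work.

Their experiments on degrees use $1+\epsilon+x$ and the generator $(1-x^2)^k$. In all ten reported cases the degree is $2k$. The theoretical lower bounds listed beside these values do not depend on $k$, while the exponent prescribed by their version of Averkov's construction can be exponential in $k$. This paper determines how far any method can reduce the degree.

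**Contributions.** Theorem 4.1 treats the generator $(1-\|X\|^2)^k$ and the polynomials $R+x_1$ and $R^2-\|X\|^2$. It gives the least degree up to an additive error $9/\sqrt{R^2-1}$, independently of $k$ and $n$. With $R=1+\epsilon$, it has the following consequences.

- For all odd $k\ge3$ and $0<\epsilon\le1$, the degree lies between two absolute constant multiples of $k/\sqrt\epsilon$.
- For fixed $\epsilon<\sqrt2-1$, it equals $\alpha k-\beta\log k+O(1)$ with explicit $\alpha>2$ and $\beta>0$.
- For $\epsilon\ge\sqrt2-1$, it equals $2k$.

The upper bound comes from an explicit multiplier, which is a single square.

Theorem 5.3 gives the leading term in $k$ for an arbitrary bounded generator, under the hypotheses stated in the abstract. The leading term is decided by a weighted approximation problem at individual points of $\{f\le0\}$, and the sum-of-squares requirement does not affect it. For Archimedean polynomials of large radius, its coefficient approaches $\deg g$ plus the decay exponent of $g$ at infinity (Corollary 5.4). So the Łojasiewicz exponent at infinity, on which the construction of Shang et al. depends, governs every certificate.

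**Related work.** Stengle (1996) studied $1+\epsilon-x^2\in\operatorname{QM}((1-x^2)^3)$ and placed the degree between multiples of $\epsilon^{-1/2}$ and $\epsilon^{-1/2}\log(1/\epsilon)$. Henrion (2025) solved that case exactly with Chebyshev and Gegenbauer polynomials. In the general bound of Baldi and Mourrain (2023), the Łojasiewicz exponent, which here is $k$, appears in the exponent. For recent sharp bounds in terms of the positivity margin, see Blomenhofer et al. (2026) and Zhao and Gan (2026). Baldi and Kočvara (2026) study convergence rates numerically. To our knowledge, the sharp dependence on $k$ has not been determined before.

Our lower bound on the ball uses the classical growth estimate for incomplete polynomials (Saff and Varga, 1978; Kemperman and Lorentz, 1979). That estimate is known to be sharp in the sense of $n$th roots (Saff and Totik, 1997). We need sharpness within an absolute factor, uniformly in all parameters, and prove it in Proposition 3.2. The use of high powers as multipliers in Section 5 is in the spirit of Averkov (2013).

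## 2. Preliminaries

### 2.1 Quadratic modules and degrees of certificates

For $f\in\operatorname{QM}(g)$, let $D(f,g)$ be the least value of $\max\{\deg\sigma_0,\deg(\sigma_1g)\}$ over all certificates $f=\sigma_0+\sigma_1g$.

**Theorem 2.1** (Schmüdgen, 1991; Putinar, 1993). *If $\operatorname S(g)$ is compact and $f>0$ on $\operatorname S(g)$, then $f\in\operatorname{QM}(g)$.*

We write $b=1-\|X\|^2$. A polynomial $P(u)$ that is non-negative on $(-\infty,1]$ has the form $a_0+(1-u)a_1$ with sums of squares $a_0,a_1$. Hence $P(b)$ is a sum of squares in $\mathbb R[X]$.

### 2.2 Growth of incomplete polynomials

For $\nu>\kappa>0$ and $v>0$, put
$$q=\sqrt{\frac{\kappa^2+\nu^2v}{1+v}},\qquad W(\kappa,\nu,v)=\nu\log\frac{\nu+q}{\nu-q}-\kappa\log\frac{q+\kappa}{q-\kappa}.\tag{1}$$
Set $W(\kappa,\kappa,v)=\kappa\log v$.

**Lemma 2.2.** *The function $W$ is continuous, and homogeneous of degree one in $(\kappa,\nu)$. It has the following properties.*

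*(a) We have $v\,\partial_vW=q\ge\kappa$. For $\nu>\kappa$,*
$$\partial_\nu W=\log\frac{\nu+q}{\nu-q}\ge2\sqrt{\frac v{1+v}}.$$

*(b) For $\nu>\kappa$,*
$$\lim_{v\to0}v^{-\kappa}e^{W}=\frac{(\nu+\kappa)^{\nu+\kappa}}{(\nu-\kappa)^{\nu-\kappa}(2\kappa)^{2\kappa}}.$$

*(c) Let $v\le1$ and $z=\nu\sqrt v/\kappa$. Then $W/\kappa\le2\log z+8\sqrt{1+z^2}$. If $z\ge2$, then $W>0$.*

*Proof.* Since $v=(q^2-\kappa^2)/(\nu^2-q^2)$, we can rewrite (1) as
$$W=\kappa\log v+(\nu-\kappa)\log\frac{\nu+q}{\nu-q}+2\kappa\log\frac{\nu+q}{\kappa+q}.\tag2$$
This gives continuity at $\nu=\kappa$, as well as (b). With $\kappa$ fixed, differentiating $W$ and $\log v$ as functions of $(\nu,q)$ gives
$$dW=q\,d\log v+\log\frac{\nu+q}{\nu-q}\,d\nu.$$
Together with $\log\frac{\nu+q}{\nu-q}\ge2q/\nu$, this proves (a).

For (c), take $\kappa=1<\nu$. The first and last terms of (2) sum to at most $2\log z$, because $(\nu+q)/(1+q)\le\nu$. The middle term is at most
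$$2q\,\frac{\nu-1}{\nu-q}=2q(1+v)\frac{\nu+q}{\nu+1}\le8q\le8\sqrt{1+z^2}.$$
If $z\ge2$, then $q>3/2$, and (1) gives $W\ge2q-\log5>0$. ∎

The next estimate is the classical one mentioned in the introduction. We include its short proof.

**Lemma 2.3.** *Let $1\le\kappa\le\nu$ be integers, and let $Q\in\mathbb R[u]$ have degree at most $\nu$ and be divisible by $u^\kappa$. Put $I=[\kappa^2/\nu^2,1]$. Then for all $v>0$,*
$$|Q(-v)|\le e^{W(\kappa,\nu,v)}\max_I|Q|.$$

*Proof.* The case $\nu=\kappa$ is immediate. Otherwise $q(u)=\sqrt{(\kappa^2-\nu^2u)/(1-u)}$ maps the complement of $I$ in the Riemann sphere conformally onto the right half-plane, with $q(0)=\kappa$ and $q(\infty)=\nu$. The function
$$Q(u)\left(\frac{\nu-q(u)}{\nu+q(u)}\right)^{\nu}\left(\frac{q(u)+\kappa}{q(u)-\kappa}\right)^{\kappa}$$
is holomorphic on this complement, including at $0$ and $\infty$. The moduli of both fractions tend to $1$ at $I$. Apply the maximum principle. ∎

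## 3. A lower bound and a matching multiplier

In Sections 3 and 4, $k\ge3$ is odd, $\kappa=k-1$, $R>1$ and $\delta=R^2-1$. Both bounds are expressed through the increasing function
$$\Theta(\nu)=\kappa\,e^{W(\kappa,\nu,\delta)},\qquad\nu\ge\kappa.$$

### 3.1 A necessary condition on the degree

**Proposition 3.1.** *Let $\delta\le1$. If $R^2-x^2$ has a certificate of degree $2\nu+2$ in $\operatorname{QM}((1-x^2)^k)$, then $\nu\ge\kappa$ and $\Theta(\nu)\ge e^{-5}$.*

*Proof.* The multiplier $\sigma_1$ is non-zero, so $\nu\ge\kappa$. By averaging over $x\mapsto-x$, we may assume that $\sigma_1$ is even. Write $\sigma_1(x)(1-x^2)^\kappa=Q(1-x^2)$. Then $\deg Q\le\nu$ and $u^\kappa$ divides $Q$. For $u\le1$ we have $Q(u)\ge0$ and $uQ(u)\le\delta+u$.

Thus $Q\le1+\delta\nu^2/\kappa^2$ on $[\kappa^2/\nu^2,1]$, and $Q(-v)\ge1-\delta/v$ for $v>0$. Lemma 2.3 gives
$$1-\frac\delta v\le\left(1+\frac{\delta\nu^2}{\kappa^2}\right)e^{W(\kappa,\nu,v)}.\tag3$$

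If $\delta\nu^2\ge4\kappa^2$, then $\Theta(\nu)>1$ by Lemma 2.2(c). Otherwise take $v=\delta(1+1/\kappa)\le3\delta/2$. On $[\delta,v]$ we have $q\le\sqrt7\,\kappa$, so $W(\kappa,\nu,v)\le W(\kappa,\nu,\delta)+\sqrt7$ by Lemma 2.2(a). The left side of (3) is $1/(\kappa+1)\ge2/(3\kappa)$. Therefore $\Theta(\nu)\ge\frac2{15}e^{-\sqrt7}>e^{-5}$. ∎

### 3.2 Construction of the multiplier

Let $\nu>k$ be even, and let $T$ be the Chebyshev polynomial of the first kind of degree $\nu$. Its derivatives satisfy
$$(1-x^2)T^{(i+2)}-(2i+1)xT^{(i+1)}+(\nu^2-i^2)T^{(i)}=0.\tag4$$
Evaluating at $1$ and at $0$ gives
$$T^{(k)}(1)=\prod_{i=0}^{\kappa}\frac{\nu^2-i^2}{2i+1},\qquad A:=|T^{(k+1)}(0)|=\prod_{i=0,2,\dots,\kappa}(\nu^2-i^2).\tag5$$
Since $T^{(k)}$ is odd, there is a polynomial $B\in\mathbb Q[u]$ with
$$B(1-x^2)=\frac{(1-x^2)^{\kappa/2}}A\Big(kx\,T^{(k)}(x)-(1-x^2)T^{(k+1)}(x)\Big).\tag6$$
It has degree at most $\nu/2$ and is divisible by $u^{\kappa/2}$.

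**Proposition 3.2.** *We have $|B|\le1$ on $[0,1]$, and $B(-v)^2\ge\frac1{13}e^{W(\kappa,\nu,v)}$ for all $v>0$.*

*Proof.* We first bound $B$ on $[0,1]$. We then compare the logarithmic derivatives of $|B(-v)|$ and $e^{W/2}$, and finally compare the two functions as $v\to0$.

*Step 1.* We use Sonin's method (Szegő, 1975, §7.31). Let $Y(\phi)=\sin^k\!\phi\;T^{(k)}(\cos\phi)$. Then $Y'(\phi)=A\,B(\sin^2\phi)$, and (4) with $i=k$ becomes
$$Y''+\omega Y=0,\qquad\omega(\phi)=\nu^2-\frac{k\kappa}{\sin^2\phi}.$$
On $(0,\pi/2]$ the function $\omega$ increases and vanishes at one point $\phi_0$. The function $Y'^2+\omega Y^2$ has derivative $\omega'Y^2\ge0$, and its value at $\pi/2$ is $A^2$. Hence $|Y'|\le A$ on $[\phi_0,\pi/2]$.

On $(0,\phi_0]$ we have $(YY')'=Y'^2-\omega Y^2\ge0$. Since $Y(0)=0$, it follows that $YY'\ge0$ there, and so $(Y'^2)'=-2\omega YY'\ge0$. Thus $|Y'|\le|Y'(\phi_0)|\le A$ on this interval too.

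*Step 2.* For $\psi>0$, put $s=\sinh\psi$ and $H(\psi)=s^kT^{(k)}(\cosh\psi)$. Both $H$ and $H'$ are positive, and
$$H'=A\,|B(-s^2)|,\qquad H''=VH,\qquad V=\nu^2+k\kappa/s^2.$$
Let $w_j=\sqrt{\nu^2+j^2/s^2}$. Since $\nu\ge k$, we have $w_k\ge k\coth\psi$, and therefore
$$w_k'+w_k^2-V=\frac k{s^2}\left(1-\frac{k\coth\psi}{w_k}\right)\ge0.$$
Consequently $\Delta=w_kH-H'$ satisfies $\Delta'+w_k\Delta\ge0$. The function $\Delta(\psi)\exp\int_1^\psi w_k$ is non-decreasing and tends to $0$ as $\psi\to0$. Hence $\Delta\ge0$, and
$$(\log H')'=VH/H'\ge V/w_k.$$

By Lemma 2.2(a), the derivative of $\frac12W(\kappa,\nu,s^2)$ with respect to $\psi$ is $w_\kappa$. Using $w_\kappa^2w_k^2-V^2=\nu^2/s^2$ and $w_k\ge\sqrt V$, we get
$$w_\kappa-\frac V{w_k}=\frac{\nu^2/s^2}{w_k(w_\kappa w_k+V)}\le\frac{\nu^2s}{2(\nu^2s^2+k\kappa)^{3/2}}.$$
As $d\psi\le ds$, the integral of the right side over $\psi>0$ is at most $1/(2\sqrt{k\kappa})\le1/(2\sqrt6)$. So the ratio $E(v)=|B(-v)|\,e^{-W(\kappa,\nu,v)/2}$ satisfies
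$$E(v)\ge e^{-1/(2\sqrt6)}\,E(0^+).\tag7$$

*Step 3.* By (5) and (6),
$$\lim_{v\to0}\frac{|B(-v)|}{v^{\kappa/2}}=\frac{k\,T^{(k)}(1)}A=\frac k{2k-1}\cdot\frac1{(2\kappa-1)!!}\prod_{\substack{|i|<\kappa\\ i\text{ odd}}}(\nu+i).$$
By concavity of the logarithm, the product is at least
$$\exp\left(\frac12\int_{\nu-\kappa}^{\nu+\kappa}\log t\,dt\right)=e^{-\kappa}\frac{(\nu+\kappa)^{(\nu+\kappa)/2}}{(\nu-\kappa)^{(\nu-\kappa)/2}}.$$
Stirling's bounds give $(2\kappa-1)!!\le\sqrt2\,(2\kappa/e)^\kappa$. Comparison with Lemma 2.2(b) yields $E(0^+)\ge1/(2\sqrt2)$. By (7), $E(v)^2\ge\frac18e^{-1/\sqrt6}>\frac1{13}$. ∎

**Proposition 3.3.** *If $\nu>k$ is even and $\Theta(\nu)\ge5$, then $D(R^2-\|X\|^2,b^k)\le2\nu+2$ in every dimension. The multiplier $\sigma_1$ can be taken to be the square of a polynomial with rational coefficients.*

*Proof.* We claim that $P(u)=\delta+u-uB(u)^2$ is non-negative for $u\le1$. On $[0,1]$ this follows from $|B|\le1$, and on $[-\delta,0]$ it is immediate. For $u=-v<-\delta$, Proposition 3.2 and Lemma 2.2(a) give
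$$B(-v)^2\ge\frac{\Theta(\nu)}{13\kappa}\left(\frac v\delta\right)^\kappa\ge\frac1{e\kappa}\left(\frac v\delta\right)^\kappa\ge\log\frac v\delta\ge1-\frac\delta v.$$
This proves the claim. The required certificate is
$$R^2-\|X\|^2=P(b)+\left(\frac{B(b)}{b^{\kappa/2}}\right)^2b^k.\qquad∎$$

**Example 3.4.** For $k=3$ and $\nu=4$, formula (6) gives $B=u(3-4u)$. The multiplier is $(4\|X\|^2-1)^2$.

## 4. The least degree of a certificate on the ball

Let $\nu^*$ be the least real number $\nu\ge\kappa$ with $\Theta(\nu)\ge1$.

**Theorem 4.1.** *Let $n\ge1$, let $k\ge3$ be odd, and let $f$ be $R+x_1$ or $R^2-\|X\|^2$. If $\delta\ge1$, then $D(f,b^k)=2k$. If $0<\delta\le1$, then*
$$\big|D(f,b^k)-2\nu^*\big|\le\frac9{\sqrt\delta}.$$

*Proof.* The identity
$$2R(R+x_1)=(R+x_1)^2+x_2^2+\dots+x_n^2+(R^2-\|X\|^2)$$
reduces the upper bounds to the case $f=R^2-\|X\|^2$.

If $\delta\ge1$, then $\delta+u-u^k\ge0$ for $u\le1$, so $\sigma_1=1$ works. No smaller degree is possible because $\sigma_1\ne0$.

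Let $\delta\le1$. By Lemma 2.2(a), $\log\Theta$ has slope at least $\sqrt{2\delta}$. Take the least even integer $\nu\ge\nu^*+\sqrt{2/\delta}$. Then $\nu>k$ and $\Theta(\nu)\ge e^2>5$. Proposition 3.3 gives
$$D(f,b^k)\le2\nu^*+2\sqrt{2/\delta}+6\le2\nu^*+9/\sqrt\delta.$$

For the lower bound, restrict a certificate to the first coordinate axis. The reflection $x\mapsto-x$ and the identity
$$2R(R^2-x^2)=(R-x)^2(R+x)+(R+x)^2(R-x)$$
turn a certificate of $R+x$ into one of $R^2-x^2$, raising the degree by at most two. For either choice of $f$, Proposition 3.1 therefore gives an integer $\nu\ge\kappa$ with
$$D(f,b^k)\ge2\nu,\qquad\Theta(\nu)\ge e^{-5}.\tag8$$
The slope bound implies $\nu\ge\nu^*-5/\sqrt{2\delta}$, which completes the proof. ∎

To state the asymptotic consequences, let $\rho(v)$ be the least $t\ge1$ with $W(1,t,v)\ge0$. The function $\rho$ is non-increasing and equals $1$ exactly when $v\ge1$. For $\delta<1$, put
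$$\Gamma(\delta)=\partial_\nu W(1,\rho(\delta),\delta)>0.$$
Let $q_0$ be the positive root of $q\tanh q=1$. Then $\lambda=\sqrt{q_0^2-1}=0.6627\ldots$ is the Laplace limit.

**Corollary 4.2.** *Let $f$ be as in Theorem 4.1, let $0<\delta\le1$, and write $D=D(f,b^k)$.*

*(a) We have $c\,k/\sqrt\delta\le D\le6k/\sqrt\delta$ for an absolute constant $c>0$.*

*(b) We have $D=2k\rho(\delta)\big(1+O(\log k/k)\big)$, uniformly in $\delta$ and $n$.*

*(c) As $\delta\to0$, $\sqrt\delta\,\rho(\delta)\to\lambda$. Hence $D\sim2\lambda k/\sqrt\delta$ whenever $k\to\infty$ and $\delta\to0$.*

*(d) For fixed $\delta<1$, as $k\to\infty$,*
$$D=2\rho(\delta)\,k-\frac2{\Gamma(\delta)}\log k+O(1).\tag9$$

*Proof.* By Lemma 2.2(c), $\sqrt\delta\,\rho(\delta)$ lies between an absolute positive constant and $2$. Since $\Theta(\kappa\rho(\delta))=\kappa$, the slope bound gives
$$\nu^*\le\kappa\rho(\delta)\le\nu^*+\frac{\log\kappa}{\sqrt{2\delta}}.$$
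With Theorem 4.1, this proves (b) and the upper bound in (a).

The integer $\nu$ in (8) satisfies $W(\kappa,\nu,\delta)/\kappa\ge-(5+\log\kappa)/\kappa\ge-3$. By Lemma 2.2(c), $\nu\sqrt\delta/\kappa$ is bounded below by an absolute positive constant. This completes (a).

For (c), evaluate (1) at $(1,\rho(\delta),\delta)$. As $\delta\to0$, we have $\rho(\delta)\to\infty$ while $q$ stays bounded. So $2q-\log\frac{q+1}{q-1}\to0$. This expression is increasing for $q>1$ and vanishes at $q_0$. Hence $q\to q_0$ and $\delta\rho(\delta)^2\to q_0^2-1$.

For (d), note that $W(1,\nu^*/\kappa,\delta)=-(\log\kappa)/\kappa$ for large $k$, and expand $W(1,\cdot,\delta)$ at its simple zero $\rho(\delta)>1$. ∎

Formula (9) is not special to these two polynomials.

**Proposition 4.3.** *Fix $1<R<\sqrt2$. Suppose that $f\in\operatorname{QM}(R^2-\|X\|^2)$ has a zero on the sphere of radius $R$ at which $\nabla f\ne0$. Then $D(f,b^k)$ satisfies (9).*

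*Proof.* The upper bound follows by substituting a certificate of $R^2-\|X\|^2$.

Write the zero as $R\xi$ with $\|\xi\|=1$. It minimizes $f$ on the ball of radius $R$, so the gradient there points radially inwards. Thus $f(s\xi)\le-c(s^2-R^2)$ for some $c>0$ and all $s$ slightly larger than $R$.

Take a certificate of least degree $2r=O(k)$, and define $Q$ by
$$Q(1-s^2)=\big(\sigma_1(s\xi)+\sigma_1(-s\xi)\big)(1-s^2)^k.$$
Then $Q$ is bounded on $[0,1]$ independently of $k$, and $|Q(-\delta-1/k)|\ge c/k$ for large $k$. Lemmas 2.3 and 2.2(a), with $q\le r=O(k)$, give $W(k,r,\delta)\ge-\log k-O(1)$. The expansion used for (d) now gives the lower bound. ∎

## 5. Extension to an arbitrary bounded generator

In this section $K=\operatorname S(g)$ is compact and $g$ is positive somewhere. After scaling, we assume $\max g=1$. All limits in $k$ are taken over odd integers.

### 5.1 The cost of excluding a point

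**Definition 5.1.** For $x\in\mathbb R^n\setminus K$, let
$$c_g(x)=\inf\left\{\frac{\deg p}j\;:\;p\in\mathbb R[X],\ j\ge1,\ |p(x)g(x)^j|>\max_K|pg^j|\right\}.$$
The *decay exponent* $\ell(g)$ is the infimum of the numbers $a\ge0$ such that $\|x\|^a|g(x)|\to\infty$ as $\|x\|\to\infty$.

The number $c_g(x)$ is finite, as one sees by taking $j=1$ and $p$ a high power of $1-g$. The defining inequality is open in $x$, so $c_g$ is locally bounded. The number $\ell(g)$ is finite by the Łojasiewicz inequality at infinity: a polynomial with a compact zero set is bounded below in absolute value by a power of $\|x\|$ outside a ball (see Gwoździewicz, 1998). If $g$ stays away from zero at infinity, then $\ell(g)=0$.

Choose a ball on which $g\ge\beta>0$. Apply the extremal property of Chebyshev polynomials on the lines through its centre. This gives a constant $C\ge1$ such that, for all $p$, $j$ and $z\in\mathbb R^n$,
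$$|p(z)|\le\big(C(1+\|z\|)\big)^{\deg p}\,\beta^{-j}\max_K|pg^j|.\tag{10}$$

**Lemma 5.2.** *We have $\limsup_{\|x\|\to\infty}c_g(x)=\ell(g)$.*

*Proof.* If $2i/j>\ell(g)$, then $\|x\|^{2i}|g(x)|^j\to\infty$, so $c_g(x)\le2i/j$ for large $x$. Conversely, $c_g(x)<a$ and (10) imply $(C(1+\|x\|))^a|g(x)|>\beta$. If this holds for all large $x$, then $\ell(g)\le a$. ∎

### 5.2 The asymptotic degree of certificates

**Theorem 5.3.** *Let $f>0$ on $K$, and suppose that $Z=\{f\le0\}$ is non-empty and equals the closure of $\{f<0\}$. Suppose also that $\operatorname S(f)$ is bounded or that $\ell(g)=0$. Then*
$$\lim_{k\to\infty}\frac{D(f,g^k)}k=\deg g+\sup_{x\in Z}c_g(x).$$

*Proof.* Put $c=\sup_Zc_g$. By Lemma 5.2, $c$ is finite, and either hypothesis gives $c\ge\ell(g)$. Steps 1 and 2 construct certificates, and Step 3 proves the lower bound.

*Step 1.* Fix $a>c$. We find an even $m$ and a sum of squares $\sigma$ of degree at most $am$ such that $h=\sigma g^m$ satisfies
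$$h<1\text{ on }K,\qquad h>1\text{ on }Z,\qquad h(x)\to\infty\text{ as }\|x\|\to\infty.\tag{11}$$

Choose positive integers $i,j_0$ with $\ell(g)<2i/j_0<a$. Let $p_0$ be a positive multiple of $\|X\|^{2i}$ with $|p_0g^{j_0}|<1$ on $K$. Since $|p_0g^{j_0}|\to\infty$, the set $Z'=Z\cap\{|p_0g^{j_0}|\le1\}$ is compact.

For each $x\in Z'$, Definition 5.1 gives, after scaling, a pair $(p,j)$ with $\deg p<aj$ and
$$\max_K|pg^j|<1<|p(x)g(x)^j|.$$
By compactness, finitely many such pairs $(p_1,j_1),\dots,(p_t,j_t)$ serve for all points of $Z'$. Let $m$ be a large multiple of $2j_0\cdots j_t$, and put $\sigma=\sum_{l=0}^tp_l^{m/j_l}$. Then $h=\sum_l(p_lg^{j_l})^{m/j_l}$ satisfies (11).

*Step 2.* By (11), $\operatorname S(1-h)$ is compact and $f$ is strictly positive on it. Theorem 2.1 gives sums of squares $\tau_0,\dots,\tau_3$ with
$$f=\tau_0+\tau_1(1-h),\qquad1-h=\tau_2+\tau_3g.$$
For every $j\ge1$,
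$$1-h=(1-h)^2(1+h+\dots+h^{j-1})+h^j(1-h).$$
Combining these identities gives
$$f=\tau_0+\tau_1\Big((1-h)^2\sum_{l=0}^{j-1}h^l+h^j\tau_2\Big)+\tau_1\tau_3\sigma^j\,g^{mj+1}.$$
Take $j=\lceil(k-1)/m\rceil$. The polynomial $h$ is a sum of squares, and $mj+1-k$ is even and non-negative. So this is a certificate in $\operatorname{QM}(g^k)$. Its degree is at most
$$j\deg h+O(1)\le(a+\deg g)k+O(1).$$
Letting $a\to c$ proves the upper bound.

*Step 3.* Put $L=\liminf D(f,g^k)/k-\deg g$. Along a subsequence there are certificates whose multipliers $\sigma_1$ have degree at most $(L+o(1))k$. With $M=\max\{1,\max_Kf\}$, they satisfy
$$0\le\sigma_1g^k\le M\ \text{ on }K,\qquad\sigma_1|g|^k\ge|f|\ \text{ on }\{f<0\}.$$
By (10), there is $C_1>1$, independent of $k$, such that $\sigma_1\le C_1^k$ at all points within distance $1$ of $K$.

Fix $x\in Z$ and $\theta>0$. Since $x$ lies in the closure of $\{f<0\}$, we can choose $w$ with $\|w\|\le1$ and $f(x+w)<0$, so small that

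- $|g(x+w)|\le e^\theta|g(x)|$, and
- $g(z+w)\ge e^{-\theta}g(z)$ whenever $g(z)\ge1/C_1$.

Put $p(z)=\sigma_1(z+w)$ and let $z\in K$. If $g(z)<1/C_1$, then $p(z)g(z)^k\le1$. Otherwise $z+w\in K$, and $p(z)g(z)^k\le Me^{\theta k}$. On the other hand,
$$|p(x)g(x)^k|\ge|f(x+w)|\,e^{-\theta k}.$$

Multiply $p$ by $(1-g)^r$, where $r=\lceil3\theta k/\log(1-g(x))\rceil$. This factor lies in $[0,1]$ on $K$ and is at least $e^{3\theta k}$ at $x$. For large $k$, the product satisfies the inequality of Definition 5.1 with $j=k$. Hence
$$c_g(x)\le L+\frac{3\theta\deg g}{\log(1-g(x))}.$$
Letting $\theta\to0$ gives $c\le L$. ∎

**Corollary 5.4.** *For every $g$ as above,*
$$\lim_{N\to\infty}\ \lim_{k\to\infty}\frac{D(N-\|X\|^2,g^k)}k=\deg g+\ell(g).$$

*Proof.* Apply Theorem 5.3 with $Z=\{\|x\|^2\ge N\}$ for large $N$, and then Lemma 5.2. ∎

**Example 5.5.** For $m\ge2$, let $g=(1-x^2-y^2)(x^{2m}+(xy-1)^2)$, whose non-negative set is the unit disc. At every point, either $|xy-1|\ge1/2$ or $|xy|\ge1/2$. So near infinity the second factor is at least a constant times $\|(x,y)\|^{-2m}$, and this order is attained on $xy=1$. Thus $\ell(g)=2m-2$. The limit in Corollary 5.4 is $4m$, although $\deg g=2m+2$.

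The next proposition shows that the ball is the worst case, once the degree of the generator and its value at $x$ are accounted for.

**Proposition 5.6.** *For $x\notin K$,*
$$c_g(x)\le\big(\rho(|g(x)|)-1\big)\deg g,$$
*with equality when $g=b$. In particular, let $f$ satisfy the hypotheses of Theorem 5.3 for $g=b$, and let $R_f$ be the distance from the origin to $Z$. Then $D(f,b^k)/k\to2\rho(R_f^2-1)$.*

*Proof.* Put $v=|g(x)|$ and fix $t>\rho(v)$, so that $W(1,t,v)>0$. Take a large even $\kappa$ and the least even $\nu\ge t\kappa$. Proposition 3.2 gives $|B(g(x))|>1\ge\max_K|B(g)|$. The pair $p=B(g)/g^{\kappa/2}$, $j=\kappa/2$ shows that $c_g(x)\le(\nu/\kappa-1)\deg g$. Let $\kappa\to\infty$ and then $t\to\rho(v)$.

Now let $g=b$, and let $(p,j)$ satisfy the inequality of Definition 5.1. Replacing $pb^j$ by a power, we may assume $|p(x)b(x)^j|^2>2\max_K|pb^j|^2$. With $\xi=x/\|x\|$, define $Q$ by
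$$Q(1-s^2)=\big(p(s\xi)^2+p(-s\xi)^2\big)(1-s^2)^{2j}.$$
Then $Q(-v)>\max_{[0,1]}|Q|$, so Lemma 2.3 gives $W(2j,2j+\deg p,v)>0$. Hence $\deg p/j\ge2(\rho(v)-1)$. The last assertion follows from Theorem 5.3 because $\rho$ is non-increasing. ∎

## 6. Comparison with the benchmark

Table 2 of Shang et al. (2025) reports degree $2k$ for $\epsilon\in\{1/2,1/3\}$ and odd $k$ from $13$ to $21$. In our notation $\delta=2\epsilon+\epsilon^2$, and the two values of $\epsilon$ lie on opposite sides of the threshold $\sqrt2-1$.

For $\epsilon=1/2$ we have $\delta=5/4$, so the least degree is $2k$ for every $k$.

For $\epsilon=1/3$ we have $\delta=7/9$ and $\rho(\delta)\approx1.047$, so the least degree grows like $2.094\,k$. In fact the pattern in the table fails at the very next value of $k$. A certificate of degree $2k$ has a constant multiplier $\sigma_1$. Evaluating at $x=0$ and $x=-27/20$ gives
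$$\sigma_1\le\frac43,\qquad\sigma_1\left(\frac{329}{400}\right)^k\ge\frac1{60}.$$
These are incompatible for $k\ge23$, because $(329/400)^{23}<0.0112<1/80$.

The parameters prescribed in Proposition 3.1 of Shang et al. give much larger degrees. Take $f=R+x$ with $\delta<1$, and the compact set $[-R-1,R+1]$. Their separation parameter is less than $\delta^k/2$, and their $\gamma$ exceeds $1/2$. Their exponent therefore exceeds $\frac12\delta^{-k}\log(\delta^{-k})$. Proposition 3.3 reduces this to a degree linear in $k$. By Theorem 4.1, no method can save more than a further $18/\sqrt\delta$.

## 7. Future work

Three questions remain open. (1) For fixed $k$, Corollary 4.2 determines only the order of the degree as $\epsilon\to0$; we do not obtain the exact leading constant. (2) For a general generator we obtain only the leading term in $k$, and it is natural to ask for the analogue of the logarithmic term in (9). (3) Theorem 5.3 concerns one generator. With several generators the terms of a certificate can cancel, so Definition 5.1 would have to be replaced by a coupled extremal problem.
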